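# Dependence of Gaussian Radial Networks on Input Dimension: Tractability of Sobolev Balls Under the Normalized Error Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of Gaussian radial units needed to approximate smooth functions of $d$ variables is estimated when the error is measured relative to the size of the target set. The targets are balls in Bessel potential (Sobolev) spaces built on $\mathcal L^p(\mathbb R^d)$, and the error is taken in $\mathcal L^q(\mathbb R^d)$, $1<p<q<\infty$. The logarithm of the number of units that reduce the worst-case error by a small factor $\varepsilon$ is shown to have exact order $\log(1/\varepsilon)\log(2+d/\log(1/\varepsilon))$. The constants depend only on $p$ and $q$. The estimate holds for every smoothness at which the Sobolev embedding holds, including the critical one, and extends to all scale mixtures of Gaussian kernels. Thus these problems are quasi-polynomially tractable, but never polynomially tractable. A lower bound of the same order holds for the VC-dimension of any computational model. The norms of the embeddings are also determined up to factors independent of $d$.**

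***Index Terms*—Bessel potentials, Gaussian radial-basis-function networks, hypercontractivity, model complexity, normalized error, quasi-polynomial tractability.**

## I. Introduction

Networks of Gaussian radial-basis-function (RBF) units are used in regression, control, and the numerical solution of differential equations, often with many input variables. What is known in advance about the target is usually its smoothness. One would therefore like to know how many units a smoothness assumption calls for when the input dimension $d$ is large.

Kainen, Kůrková, and Sanguineti [1] studied this question through bounds of the form $\xi(d)\kappa(n)$ on the worst-case error of networks with $n$ units. For balls of Bessel potentials of integrable functions, they obtained a factor $\xi(d)$ that tends to zero, and they called such problems hyper-tractable. They closed with a reservation: in high dimension, a unit ball may contain only functions that are very close to zero.

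This is indeed what happens for Sobolev balls. We shall see that the network with *no* units already has an error that decreases faster than exponentially in $d$. An absolute bound therefore does not show what the units accomplish. One has to ask how many units reduce the error to a fraction $\varepsilon$ of its initial value. This is the *normalized error criterion* of information-based complexity [5]. It does not depend on the radius of the ball or on the scaling of the norms.

Earlier estimates do not answer this question. Those in [1]–[3] rest on integral representations with an integrable weight, and so concern the exponent $p=1$; see also [4]. For $p>1$, which includes the usual Hilbert Sobolev spaces, the weight need not be integrable. Rates of $n$-term Gaussian approximation for such spaces were obtained in [7], [8], for fixed $d$ and with constants whose dependence on $d$ is not controlled. The closest result under the normalized criterion is due to Fasshauer, Hickernell, and Woźniakowski [6]. They proved quasi-polynomial tractability [9] of linear approximation in the Hilbert space of a Gaussian kernel, with the error weighted by a fixed Gaussian density. That problem is compact and has a tensor-product eigenbasis. Sobolev balls on $\mathbb R^d$ have neither property, and the locations and widths of the units must adapt to the target.

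We solve the problem for all $1<p<q<\infty$. Let $n(\varepsilon)$ be the number of Gaussian units needed for normalized $\mathcal L^q$-error $\varepsilon$ on the ball of functions with $m$ derivatives in $\mathcal L^p(\mathbb R^d)$. For every $d$, every $m\ge d(1/p-1/q)$, and every $\varepsilon\le\varepsilon_0(p,q)$, we prove that

$$\log n(\varepsilon)\asymp\log\frac1\varepsilon\;\log\Big(2+\frac{d}{\log(1/\varepsilon)}\Big),\tag{1}$$

with constants that depend only on $p$ and $q$. For smaller $m$, the ball is not contained in $\mathcal L^q$.

So, at fixed accuracy, the model complexity is polynomial in $d$, even at the least possible smoothness. The degree of the polynomial has order $\log(1/\varepsilon)$. Neither more smoothness nor more hidden layers can reduce this order. In the terms of [1], the best factor $\kappa(n)$ that can accompany a polynomial $\xi(d)$ in a normalized bound is $\exp(-\Theta(\sqrt{\log n}))$.

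The upper bound follows the plan of profile decompositions [10], [11]: one extracts the places and scales at which a function concentrates. The difficulty is that a loss of $C^d$ at any step would ruin the estimate. We avoid such losses by working with sharp Gaussian inequalities. Dimension-free information on functions that nearly attain these inequalities is available in [12], [13]. Here we need to describe functions that attain only a small fraction of the optimal value.

Section II introduces the normalized criterion and the target sets. Section III describes the functions that are not made small by Gaussian smoothing of one width. Section IV shows that different widths interact weakly and evaluates the initial error. The upper bound in (1) is proved in Section V and the lower bound in Section VI. Section VII discusses the results and their limits.

## II. Worst-Case Tractability Under the Normalized Error Criterion

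Fix $1<p<q<\infty$, let $p',q'$ be the conjugate exponents, and put

$$\theta:=1/p-1/q\in(0,1).$$

The letters $c,C$ denote positive constants that depend *only on $p$ and $q$* and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. The norm of $\mathcal L^s(\mathbb R^d)$ is $\|\cdot\|_s$, and the Euclidean norm is $|\cdot|$. Let

$$G_d:=\{e^{-b|\cdot-a|^2}\mid b>0,\ a\in\mathbb R^d\},$$

and let $\operatorname{span}_nG_d$ consist of the linear combinations of at most $n$ elements of $G_d$. As in [1], the *deviation* of a set $S$ from a set $\mathcal T$ is

$$\delta(S,\mathcal T):=\sup_{f\in S}\operatorname{dist}(f,\mathcal T),\qquad\operatorname{dist}(f,\mathcal T):=\inf_{F\in\mathcal T}\|f-F\|_q .$$

Let $h_u(x):=(2\pi u)^{-d/2}e^{-|x|^2/2u}$ and $h_{u,a}:=h_u(\cdot-a)$. The measure with density $h_{u,a}$ is denoted $\mathcal N(a,u)$, and $\gamma:=\mathcal N(0,1)$.

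*Definition 1:* A kernel $K$ on $\mathbb R^d$ is *admissible* if

$$K=\int_0^\infty h_u\,d\nu(u)\tag{2}$$

for a nonzero, nonnegative, locally finite measure $\nu$ on $(0,\infty)$, and convolution with $K$ is bounded from $\mathcal L^p$ to $\mathcal L^q$. Its *target set* is $S_K:=\{K*f\mid\|f\|_p\le1\}$.

The main example is the Bessel kernel, the kernel of $(I-\Delta)^{-m/2}$:

$$B_m=\frac1{\Gamma(m/2)}\int_0^\infty h_{2t}\,t^{m/2-1}e^{-t}\,dt.\tag{3}$$

It is admissible exactly when $m\ge d\theta$, and $S_{B_m}$ is the unit ball of the Bessel potential space. The kernel used in [1] is $(2\pi)^{d/2}B_m$. Dropping $e^{-t}$ from (3), with $m=d\theta$, gives the Riesz kernel. By Schoenberg's theorem [14], the form (2) also covers every continuous radial profile that vanishes at infinity and is positive definite in all dimensions.

*Definition 2:* For admissible $K$, let $e_n:=\delta(S_K,\operatorname{span}_nG_d)$. The *initial error* $e_0$ is the norm of convolution with $K$ from $\mathcal L^p$ to $\mathcal L^q$. The *normalized model complexity* is

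$$n(\varepsilon,K):=\min\{n\mid e_n\le\varepsilon e_0\}.$$

A sequence of kernels $K_d$ is *polynomially tractable* if $n(\varepsilon,K_d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$. It is *quasi-polynomially tractable* if $\log n(\varepsilon,K_d)$ is bounded by a multiple of $(1+\log d)(1+\log(1/\varepsilon))$.

We use Maurey's estimate [15] in the following form. If $\Phi$ is a random element of the unit ball of $\mathcal L^q$, then for every $n$ there are values $\Phi_1,\dots,\Phi_n$ of $\Phi$ such that

$$\Big\|\mathbb E\Phi-\frac1n\sum_{i=1}^n\Phi_i\Big\|_q\le Cn^{-1/\max(2,q')}.\tag{4}$$

## III. Functions That Survive Gaussian Smoothing

In this section we consider a single width $u$. We show that only a few pieces of $f$, each dominated by a Gaussian, contribute appreciably to $h_u*f$. The number of pieces does not depend on $d$.

The Ornstein–Uhlenbeck operator is

$$P_rF(x):=\int F\big(rx+\sqrt{1-r^2}\,y\big)\,d\gamma(y).$$

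It multiplies the Hermite component of degree $j$ by $r^j$. Nelson's theorem [16] states that $P_r$ has norm one from $\mathcal L^{s}(\gamma)$ to $\mathcal L^{t}(\gamma)$ when $1<s\le t<\infty$ and $r^2=(s-1)/(t-1)$.

We first recall the classical relation between $P_r$ and Gaussian convolution (see, e.g., [18]). For $u>0$, put

$$\alpha:=\frac u{\theta pp'},\qquad\beta:=\frac u{\theta qq'},\qquad\rho:=\sqrt{\frac{p-1}{q-1}}.\tag{5}$$

Then $p\alpha+u=q\beta$, and completing the square gives

$$h_u(y-x)\,h_{p\alpha}(x)=h_{q\beta}(y)\,h_{\alpha(1-\rho^2)}\big(x-\rho\sqrt{\alpha/\beta}\,y\big).$$

The functions $h_\alpha^{1/p}$ and $h_\beta^{1/q}$ are multiples of $h_{p\alpha}$ and $h_{q\beta}$. Define

$$T_uf:=A^{-d}u^{d\theta/2}\,h_u*f,\qquad A:=\Big(\frac{q'}{p'}\Big)^{1/2}\Big(\frac{\theta pp'}{2\pi}\Big)^{1/2p}\Big(\frac{2\pi}{\theta qq'}\Big)^{1/2q}.$$

For every $a\in\mathbb R^d$ we then have

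$$T_u\Big[h_{\alpha,a}^{1/p}\,F\Big(\frac{\cdot-a}{\sqrt\alpha}\Big)\Big]=h_{\beta,a}^{1/q}\,(P_\rho F)\Big(\frac{\cdot-a}{\sqrt\beta}\Big).\tag{6}$$

Hence $T_u:\mathcal L^p\to\mathcal L^q$ has norm one. Since $h_u$ is even, the pair of exponents $(q',p')$ leads to the same $\theta$ and the same operator $T_u$. Everything proved for $(p,q)$ thus also applies to $(q',p')$.

Let $H(\cdot\,|\,\cdot)$ denote relative entropy. The logarithmic Sobolev inequality [17] states that

$$H(\mu\,|\,\mathcal N(a,\sigma))\le\frac\sigma2\int\Big|\nabla\log\frac{d\mu}{d\mathcal N(a,\sigma)}\Big|^2d\mu.\tag{7}$$

For a probability density $\varphi$ with respect to $\gamma$, the *deficit* in (7) is

$$D(\varphi):=\frac12\int\frac{|\nabla\varphi|^2}\varphi\,d\gamma-\int\varphi\log\varphi\,d\gamma\ge0.$$

It vanishes on the densities $\omega_a(x):=e^{a\cdot x-|a|^2/2}$.

We need the following auxiliary estimate when the deficit is large. For small deficits and $\lambda=1/2$, it follows, up to the constant, from [12, Cor. 1.2]. The use of the Föllmer process to study the deficit is taken from Eldan, Lehec, and Shenfeld [13], who also proposed that the deficit should control the entropy of an approximating Gaussian mixture.

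*Lemma 1:* Let $\varphi$ be a smooth probability density with respect to $\gamma$, bounded away from zero and bounded together with each of its derivatives. Then for every $\lambda\in(0,1)$,

$$\sup_a\int\varphi^\lambda\omega_a^{1-\lambda}\,d\gamma\ge e^{-13D(\varphi)}.$$

*Proof:* Put $D:=D(\varphi)$ and $\varphi_t:=\varphi*h_{1-t}$, with $\varphi_1:=\varphi$. Let $(X_t)_{0\le t\le1}$ be the diffusion started at $0$, driven by standard Brownian motion, with drift $V_t:=\nabla\log\varphi_t(X_t)$. We use these standard facts [19], [13, Sec. 3]:

- $X_t$ has Lebesgue density $\varphi_th_t$. Given $X_t=x$, the density of $X_1$ is proportional to $\varphi\,h_{1-t,x}$.
- $V_t$ is a martingale. The function $v(t):=\mathbb E|V_t|^2$ satisfies $v'(t)=\mathbb E\operatorname{tr}Q_t^2$, where $Q_t:=\nabla^2\log\varphi_t(X_t)$.
- The relative entropy of the law of $X_t$ with respect to $\mathcal N(0,t)$ is $H_t=\frac12\int_0^tv(s)\,ds$.

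It follows that $\frac t2v(t)-H_t=\frac12\int_0^tsv'(s)\,ds$, which equals $D$ at $t=1$. So we can fix $t\in[1/2,1)$ such that

$$tv'(t)\le4D,\qquad\tfrac t2v(t)-H_t\le D,\qquad v(1)-v(t)\le4D.\tag{8}$$

Let $J:=V_t+Z$, where $Z$ has law $\gamma$ and is independent of the process. Let $\mathcal I$ be the mutual information between $X_t$ and $J$. It equals the mutual information between $V_t$ and $J$. Denote by $\pi_J$ and $\mu_J$ the conditional laws of $X_t$ and $X_1$ given $J$.

For any function $a=a(J)$, the density of $\pi_J$ with respect to $\mathcal N(ta,t)$ is proportional to $\varphi_t(x)\,h_1(J-\nabla\log\varphi_t(x))\,e^{-a\cdot x}$. By (7),

$$\mathbb E\,H(\pi_J\,|\,\mathcal N(ta,t))\le\tfrac t2\,\mathbb E|V_t-a+Q_tZ|^2.\tag{9}$$

For $a=0$, this reads $H_t+\mathcal I\le\frac t2(v(t)+v'(t))$. Hence $\mathcal I\le3D$ by (8).

Now take $a:=\mathbb E[V_t\,|\,J]$. By [20], $2\mathcal I$ is the integral over $s\in[0,1]$ of the minimum mean-square error in estimating $V_t$ from $\sqrt s\,V_t+Z$. This error is nonincreasing in $s$, so $\mathbb E|V_t-a|^2\le6D$. The right side of (9) is therefore at most $t(6D+v'(t))\le10D$.

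Given $(X_t,J)$, the density of $X_1$ with respect to $\mathcal N(X_t+(1-t)a,1-t)$ is proportional to $\varphi(y)e^{-a\cdot y}$. By (7) and the martingale property, the mean of the corresponding relative entropy is at most

$$\tfrac{1-t}2\,\mathbb E|V_1-a|^2\le\tfrac14(4D+6D)\le3D.$$

The chain rule gives $\mathbb E\,H(\mu_J\,|\,\omega_a\gamma)\le13D$. Data processing gives $\mathbb E\,H(\mu_J\,|\,\varphi\gamma)\le\mathcal I\le3D$. Thus, for some value of $J$, Jensen's inequality yields

$$-\log\int\varphi^\lambda\omega_a^{1-\lambda}d\gamma\le\lambda H(\mu_J\,|\,\varphi\gamma)+(1-\lambda)H(\mu_J\,|\,\omega_a\gamma)\le13D.\qquad\blacksquare$$

The next theorem refines the inequality $\|T_uf\|_q\le\|f\|_p$ with no loss in the constant.

*Theorem 1:* For all $d$, all $u>0$, and all $f\in\mathcal L^p(\mathbb R^d)$,

$$\|T_uf\|_q\le\|f\|_p^{1-\theta/14}\Big(\sup_a\int|f|\,h_{\alpha,a}^{1/p'}\,dx\Big)^{\theta/14}.$$

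*Proof:* By (6), it suffices to show that if $F\ge0$, $\|F\|_{\mathcal L^p(\gamma)}=1$, and $\eta:=\|P_\rho F\|_{\mathcal L^q(\gamma)}$, then

$$\sup_b\int F\omega_b^{1/p'}d\gamma\ge\eta^{14/\theta}.$$

Both sides are continuous in $F\in\mathcal L^p(\gamma)$. We may therefore assume that $F$ is a positive constant plus a nonnegative smooth function of compact support.

For $s\in[p,q]$, let

$$r(s):=\sqrt{\frac{p-1}{s-1}},\quad F_s:=P_{r(s)}F,\quad y(s):=\|F_s\|_{\mathcal L^s(\gamma)},\quad\varphi_s:=\Big(\frac{F_s}{y(s)}\Big)^s.$$

We have $\partial_sF_s=(\Delta-x\cdot\nabla)F_s/(2s-2)$. Integration by parts, as in [17], gives

$$(\log y)'(s)=-D(\varphi_s)/s^2.$$

Since $\int_p^qs^{-2}ds=\theta$, some $s$ satisfies $D(\varphi_s)\le\theta^{-1}\log(1/\eta)$. Also $y(s)\ge\eta$. Lemma 1 with $\lambda=1/s$ gives

$$\sup_a\int F\,P_{r(s)}(\omega_a^{1/s'})\,d\gamma=\sup_a\int F_s\,\omega_a^{1/s'}\,d\gamma\ge\eta^{1+13/\theta}\ge\eta^{14/\theta}.$$

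The function $P_{r(s)}(\omega_a^{1/s'})$ is the exponential of an affine function. Its $\mathcal L^{p'}(\gamma)$-norm is at most one by Nelson's theorem. Hence it is bounded pointwise by $\omega_b^{1/p'}$ for some $b$. ■

*Corollary 1:* Let $\|f\|_p\le1$, $u>0$, $\eta\in(0,1]$, and $\tau:=\eta^{14/\theta}/2$. There are an integer $0\le M\le\tau^{-p}$, disjoint measurable sets $E_1,\dots,E_M$ with union $E$, and points $a_1,\dots,a_M$ such that

(i) $\|f1_{E_i}\|_p\ge\tau$, and $|f|^p\le\tau^{-p'}h_{\alpha,a_i}$ on $E_i$;

(ii) $\|T_u(|f|1_{E^c})\|_q\le\eta$.

*Proof:* Start with $E=\emptyset$. While (ii) fails, Theorem 1 provides a point $a$ with $\int_{E^c}|f|h_{\alpha,a}^{1/p'}>2\tau$. Let $E'$ be the subset of $E^c$ on which $|f|^p\le\tau^{-p'}h_{\alpha,a}$. On the rest of $E^c$, the integrand is at most $\tau|f|^p$. So the integral over $E'$ exceeds $\tau$, and $\|f1_{E'}\|_p\ge\tau$ by Hölder's inequality. Add $E'$ to the list. As $\|f\|_p\le1$, the procedure stops after at most $\tau^{-p}$ steps. ■

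## IV. Separation of Widths and the Initial Error

A kernel (2) may involve infinitely many widths. For the critical Bessel kernel, the triangle inequality over these widths diverges. In this section we show that, for a given $f$, only a few ranges of widths matter. The appropriate ranges are

$$I_j:=\big[e^{j/\sqrt d},e^{(j+1)/\sqrt d}\big),\qquad j\in\mathbb Z.$$

*Theorem 2:* Let $\|f\|_p\le1$, $\|g\|_{q'}\le1$, and $t_j:=\sup_{u\in I_j}\int|g|\,T_u|f|$. Then for every $\eta\in(0,1]$,

(i) $\ \#\{j\mid\sup_{u\in I_j}\|T_u|f|\|_q>\eta\}\le C\eta^{-p}\log(2/\eta)$;

(ii) $\ \sum_{j:\,t_j\le\eta}t_j\le C\eta^{\theta/2}$.

*Proof:* Choose arbitrary points $u_j\in I_j$. Apply Corollary 1 to $f$, $u_j$, and $\eta/3$. Let $E^{(j)}$ be the resulting union and $\tau$ the resulting threshold, and put $x_j:=\|f1_{E^{(j)}}\|_p$. We claim that

$$\sum_jx_j^p\le C\log(2/\eta).\tag{10}$$

Let $\alpha_j$ correspond to $u_j$ by (5). For $j\ne k$ and all $a,b$, a Gaussian integration gives

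$$\int(h_{\alpha_j,a}h_{\alpha_k,b})^{1/2}\le\cosh\big(\tfrac12\log(u_j/u_k)\big)^{-d/2}\le2e^{-|j-k|/4}.$$

The second step uses $|\log(u_j/u_k)|\ge(|j-k|-1)/\sqrt d$ and $\cosh(y/\sqrt d)^d\ge\cosh y$. The latter holds because $y^{-2}\log\cosh y$ decreases on $(0,\infty)$. Summing over pairs of pieces and using Corollary 1(i), we get

$$\int_{E^{(j)}\cap E^{(k)}}|f|^p\le2\tau^{-p'-2p}e^{-|j-k|/4}.$$

Hence there is a positive integer $\ell\le C\log(2/\eta)$ such that, for every $j$, the sum of these integrals over $k\equiv j\pmod\ell$, $k\neq j$, is at most $\tau^p/2$.

If $E^{(j)}$ is nonempty, then $x_j^p\ge\tau^p$. So at least half of the integral of $|f|^p$ over $E^{(j)}$ comes from points that lie in no other set of its residue class. Each residue class therefore contributes at most $2$ to the sum in (10). This proves the claim.

(i) For each $j$ being counted, choose $u_j$ with $\|T_{u_j}|f|\|_q>\eta$. This norm is at most $x_j+\eta/3$. Thus $x_j>2\eta/3$, and (i) follows from (10).

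(ii) Apply the same construction to $g$ with the exponents $(q',p')$. It gives numbers $y_j$ with $\sum_jy_j^{q'}\le C\log(2/\eta)$. By the symmetry of $T_u$,

$$\int|g|\,T_{u_j}|f|\le x_jy_j+2\eta/3.$$

If $t_j>\eta$, we may choose $u_j$ so that the left side exceeds $\eta$, and then $x_jy_j>\eta/3$. Since $1/p+1/q'=1+\theta$, Hölder's inequality gives $\sum_j(x_jy_j)^{1/(1+\theta)}\le C\log(2/\eta)$. Consequently,

$$\#\{j\mid t_j>\eta\}\le C\eta^{-1/(1+\theta)}\log(2/\eta).$$

Apply this at the levels $2^{-i}\eta$, $i\ge1$. The sum in (ii) is then at most $C\eta^{\theta/(1+\theta)}\log(2/\eta)\le C\eta^{\theta/2}$. ■

For $K$ of the form (2), put

$$d\tilde\nu(u):=A^du^{-d\theta/2}\,d\nu(u),\qquad w(K):=\sup_j\tilde\nu(I_j).$$

Then $K*f=\int T_uf\,d\tilde\nu(u)$. The next theorem shows that a single range of widths determines the initial error.

*Theorem 3:* A kernel of the form (2) is admissible if and only if $w(K)<\infty$. In that case,

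$$e^{-1/16}w(K)\le e_0\le Cw(K).$$

*Proof:* All $t_j$ are at most one. Theorem 2(ii) with $\eta=1$ gives

$$\int|g|\,(K*|f|)\le w(K)\sum_jt_j\le Cw(K).$$

For the lower bound, fix $j$ and $u_0\in I_j$. With $\alpha_0,\beta_0$ given by (5), put

$$f_0:=h_{\alpha_0}^{1/p},\qquad g_0:=h_{\beta_0}^{1/q'}.\tag{11}$$

These are unit vectors of $\mathcal L^p$ and $\mathcal L^{q'}$. As a function of $u$, the integral $\int g_0T_uf_0$ is proportional to $u^{d\theta/2}(p\alpha_0+q'\beta_0+u)^{-d/2}$. By (6), it equals one at $u_0$. Since $p\alpha_0+q'\beta_0=u_0(1-\theta)/\theta$, for $u=u_0e^s\in I_j$ we obtain

$$\int g_0\,T_uf_0=\Big(\frac{e^{\theta s}}{1-\theta+\theta e^s}\Big)^{d/2}\ge e^{-ds^2/16}\ge e^{-1/16}.\tag{12}$$

Here we used Hoeffding's bound $1-\theta+\theta e^s\le e^{\theta s+s^2/8}$. Now integrate (12) over $I_j$ with respect to $\tilde\nu$. ■

*Corollary 2:* Let $m\ge d\theta$ and $z:=(m-d\theta)/2$. For $K=B_m$, with the convention $0^0=1$,

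$$e_0\asymp\frac{(2^{-\theta/2}A)^d\,(z/e)^z}{\Gamma(m/2)\sqrt{d+z}}.$$

*Proof:* Under the substitution $u=2e^s$, the sets $I_j$ become intervals of length $d^{-1/2}$, and

$$d\tilde\nu=\frac{(2^{-\theta/2}A)^d}{\Gamma(m/2)}\exp(zs-e^s)\,ds.$$

The function $\exp(zs-e^s)$ has supremum $(z/e)^z$. For $z\ge1/2$, its integral is $\Gamma(z)\le C(z/e)^zz^{-1/2}$. These two facts give the upper bound on $w(B_m)$ for $z\le d$ and $z\ge d$, respectively.

For $z>0$, the function is at least $e^{-1/2}(z/e)^z$ on $[\log z-(d+z)^{-1/2},\log z]$. This interval meets at most two of the intervals above, which gives the lower bound. For $z=0$, let $s\to-\infty$. ■

The initial error does not increase with $m$, because $B_{m+s}=B_s*B_m$ and $\|B_s\|_1=1$. Hence $e_0\le C^dd^{-d\theta/2}$ for every $m\ge d\theta$. This is the superexponential decay mentioned in Section I.

## V. Upper Bounds for Gaussian RBF Networks

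By (6), each piece in Corollary 1 is mapped to a Gaussian times $P_\rho F$, with $F$ bounded. We approximate $P_\rho F$ by a polynomial. The use of a conformal map for such estimates follows Eskenazis and Ivanisvili [21].

*Lemma 2:* For every bounded measurable $F$ and every integer $k\ge0$, there is a real polynomial $Y$ of degree at most $k$ such that

$$\|P_\rho F-Y\|_{\mathcal L^q(\gamma)}\le Ce^{-ck}\|F\|_\infty.$$

*Proof:* Let $Q:=\max(q,3)$. For complex $z$, define $P_z$ by the Hermite multipliers $z^j$. By Weissler's theorem [18], $P_z$ is a contraction of complex $\mathcal L^Q(\gamma)$, in every dimension, whenever $(Q-2)|1-z^2|\le Q(1-|z|^2)$. This condition holds on the convex domain

$$\Omega:=\big\{z\ \big|\ (Q-2)|\operatorname{Im}z|<\sqrt{Q-1}\,(1-|z|^2)\big\},$$

which contains $0$ and $\rho$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$. Then $\zeta_0:=\psi^{-1}(\rho)$ has modulus less than one, and this modulus depends only on $p$ and $q$.

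Expand $P_{\psi(\zeta)}F=\sum_j\zeta^jY_j$ in $\mathcal L^2(\gamma)$. Because $\psi(0)=0$, each $Y_j$ is a polynomial of degree at most $j$. Cauchy's formula gives $\|Y_j\|_{\mathcal L^Q(\gamma)}\le\|F\|_\infty$. Take $Y:=\operatorname{Re}\sum_{j\le k}\zeta_0^jY_j$. ■

*Theorem 4:* For every $d$, every admissible $K$ on $\mathbb R^d$, and every $\varepsilon\in(0,1/2]$, with $L:=\log(1/\varepsilon)$,

$$\log n(\varepsilon,K)\le CL\log(2+d/L).$$

*Proof:* Let $\|f\|_p\le1$.

*Step 1: One width.* Fix $u>0$ and $\eta\in(0,1/2]$, and apply Corollary 1. Each piece has the form

$$f1_{E_i}=h_{\alpha,a_i}^{1/p}F_i\big((\cdot-a_i)/\sqrt\alpha\big),\qquad\|F_i\|_\infty\le\tau^{-p'/p}.$$

By (6) and Lemma 2, $T_uf$ is within $\eta+C\tau^{-p-p'/p}e^{-ck}$ of a sum of at most $\tau^{-p}$ terms, each a Gaussian times a polynomial of degree at most $k$. For some $k\le C\log(1/\eta)$, this error is at most $2\eta$.

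Each term is a linear combination of partial derivatives, of order at most $k$, of one Gaussian. Replace the derivatives by forward differences with step $s$. These use only the translates by $s\iota$, where $\iota$ is a multi-index of order at most $k$. There are $\binom{d+k}k$ such translates, and the differences converge in $\mathcal L^q$ as $s\to0$. Therefore

$$\operatorname{dist}(T_uf,\operatorname{span}_nG_d)\le2\eta\quad\text{for some }n\le\eta^{-C}\binom{d+k}k,\quad k\le C\log\frac1\eta.\tag{13}$$

*Step 2: All widths.* Rescale $K$ so that $w(K)=1$. Choose $\eta_1\ge\varepsilon^C$ for which the bound in Theorem 2(ii) is at most $\varepsilon/4$. Let $\mathcal J$ be the set of indices counted in Theorem 2(i) at level $\eta_1$, and let $U:=\bigcup_{j\in\mathcal J}I_j$. Then

$$\Lambda:=\tilde\nu(U)\le|\mathcal J|\le\varepsilon^{-C}.$$

For $j\notin\mathcal J$, we have $t_j\le\eta_1$ for every $g$ in the unit ball of $\mathcal L^{q'}$. By duality,

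$$\Big\|\int_{U^c}T_uf\,d\tilde\nu(u)\Big\|_q\le\varepsilon/4.$$

If $\Lambda=0$, the zero network suffices. Otherwise, by (4), the integral over $U$ is within $\varepsilon/4$ of a sum $\frac\Lambda R\sum_{i=1}^RT_{u_i}f$ with $R\le\varepsilon^{-C}$. Apply (13) to each $T_{u_i}f$, with $\eta:=\varepsilon/(8|\mathcal J|)$.

The total error is at most $3\varepsilon/4$, which is less than $\varepsilon e_0$ by Theorem 3. The number of units is at most $\varepsilon^{-C}\binom{d+k}k$ with $k=\lceil CL\rceil$. It remains to use $\binom{d+k}k\le(e+ed/k)^k$. ■

For comparison, we restate the estimate of [1, Cor. 4] for the endpoint $p=1$ under the normalized criterion.

*Proposition 1:* Let $p=1$, $1<q<\infty$, $K=B_m$, and $z:=(m-d/q')/2\ge1/2$. Then for all $n\ge1$,

$$e_n\le C(1+d/z)^{1/2}\,n^{-1/\max(2,q')}\,e_0.$$

*Proof:* Put $d\tilde\nu:=\|h_u\|_q\,d\nu$, where $\|h_u\|_q$ is proportional to $u^{-d/2q'}$. Let $\Lambda$ be the total mass of $\tilde\nu$. If $\|f\|_1=1$, then $K*f/\Lambda$ is an average of signed Gaussians of unit $\mathcal L^q$-norm. So $e_n\le C\Lambda n^{-1/\max(2,q')}$ by (4).

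Formula (12) remains valid with $\theta=1/q'$, $\beta_0=u_0/q$, and $h_u/\|h_u\|_q$ in place of $T_uf_0$. Hence $e_0=\|K\|_q\ge e^{-1/16}\sup_j\tilde\nu(I_j)$. The proof of Corollary 2 now gives

$$\Lambda/e_0\le C\,\Gamma(z)(e/z)^z\sqrt{d+z}\le C\sqrt{1+d/z}.\qquad\blacksquare$$

## VI. Lower Bounds for Models of Finite VC-Dimension

In this section we show that the order in Theorem 4 cannot be improved, even with other computational units. The *VC-dimension* of a set $\mathcal T$ of real functions will mean that of the family of sets $\{F>0\}$, $F\in\mathcal T$. Counting sign patterns is a standard source of lower bounds in nonlinear approximation; see, e.g., [22].

*Lemma 3:* Let $\mathcal T$ have VC-dimension at most $N$, where $N\ge1$. Let $M\ge200N$, and let $Z_1,\dots,Z_M$ be independent standard normal variables. For all points $y_1,\dots,y_M$ and all $\lambda\ge0$,

$$\mathbb E\inf_{F\in\mathcal T}\frac1M\sum_{i=1}^M|\lambda Z_i-F(y_i)|^q\ge\frac{(\lambda/2)^q}{20}.$$

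*Proof:* By Sauer's lemma, there are at most $(eM/N)^N\le e^{0.04M}$ patterns $(1_{F(y_i)>0})_i$. For a fixed pattern, call $i$ *bad* if $F(y_i)>0$ and $Z_i\le-1/2$, or if $F(y_i)\le0$ and $Z_i\ge1/2$. These events are independent, and each has probability greater than $0.3$.

By Hoeffding's inequality, fewer than $M/10$ indices are bad with probability at most $e^{-0.08M}$. So, with probability at least $1/2$, every pattern has at least $M/10$ bad indices. Each bad index contributes at least $(\lambda/2)^q$ to the sum. ■

*Theorem 5:* There is $\varepsilon_0=\varepsilon_0(p,q)>0$ with the following property. Let $K$ be admissible on $\mathbb R^d$, let $\varepsilon\le\varepsilon_0$, and put $L:=\log(1/\varepsilon)$. If a set $\mathcal T$ of measurable functions has VC-dimension at most $N$, where $N\ge1$, and $\delta(S_K,\mathcal T)\le\varepsilon e_0$, then

$$\log N\ge cL\log(2+d/L).$$

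*Proof:* Replace $\mathcal T$ by a countable dense subset of the set of positive multiples of elements of $\mathcal T\cap\mathcal L^q$. This does not increase the VC-dimension, and now $\operatorname{dist}(K*f,\mathcal T)\le\varepsilon e_0\|f\|_p$ for every $f$.

Let $f_Z=\sum_iZ_if_i$ be a finite sum with independent standard normal coefficients. Since $q>p$, Minkowski's inequality gives

$$\big(\mathbb E\operatorname{dist}(K*f_Z,\mathcal T)^q\big)^{1/q}\le C\varepsilon e_0\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_p.\tag{14}$$

By Theorem 3, we can choose $j$ with $\tilde\nu(I_j)\ge ce_0$. Take $u_0,f_0,g_0$ as in (11). By (12), the nonnegative function $\psi:=K*f_0$ satisfies $\|\psi\|_q\ge ce_0$. We test (14) on two families.

*(a) Distant translates.* Let $M:=200N$, and let $B$ be a ball centered at $0$. Choose $y_1,\dots,y_M$ so that the balls $B+y_i$ are disjoint, and put $f_i:=f_0(\cdot-y_i)$. Apply Lemma 3 at the points $x+y_i$ with $\lambda=\psi(x)$, and integrate over $x\in B$. This yields

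$$\mathbb E\operatorname{dist}\Big(\sum_iZ_i(\psi1_B)(\cdot-y_i),\mathcal T\Big)^q\ge cM\|\psi1_B\|_q^q.$$

The function on the left is within $\|\psi1_{B^c}\|_q\sum_i|Z_i|$ of $K*f_Z$. As the radius of $B$ tends to infinity, the norm on the right of (14) tends to $M^{1/p}$. Thus $cM^{1/q}\le\varepsilon M^{1/p}$, that is,

$$200N\ge(c/\varepsilon)^{1/\theta}.\tag{15}$$

For small $\varepsilon_0$, this proves the theorem when $L\ge d$.

*(b) Harmonic polynomials.* Let $1\le k\le d$ and $b:=\lfloor d/k\rfloor$. Suppose that $b^k\ge200N$. Write $x=(x^1,\dots,x^k,x')$ with $x^l\in\mathbb R^b$, and put

$$Y_Z(x):=\sum_{i\in\{1,\dots,b\}^k}Z_i\,x^1_{i_1}\cdots x^k_{i_k},\qquad W(x):=|x^1|\cdots|x^k|,\qquad f_Z:=Y_Zf_0.$$

The norm on the right of (14) is $\|Wf_0\|_p$. The blocks $x^l$ are independent under the density $f_0^p=h_{\alpha_0}$, so

$$\|Wf_0\|_p\le(Cbu_0)^{k/2}.\tag{16}$$

The polynomial $Y_Z$ is harmonic and homogeneous of degree $k$. The mean value property gives

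$$h_u*(Y_Zh_\sigma)=\Big(\frac\sigma{\sigma+u}\Big)^kY_Z\,h_{\sigma+u}.$$

Hence $K*f_Z=Y_ZR$, where $R$ is the radial function

$$R:=\int\Big(\frac{p\alpha_0}{p\alpha_0+u}\Big)^kT_uf_0\,d\tilde\nu(u)\ \ge\ c^k\int_{I_j}T_uf_0\,d\tilde\nu(u).$$

For $u\in I_j$, the product $g_0T_uf_0$ is a multiple of $h_\sigma$, where $1/\sigma=1/(q'\beta_0)+1/(p\alpha_0+u)$. Thus $\sigma\ge cu_0$. By (12), the multiple is at least $e^{-1/16}$. Since $\int Wh_\sigma\ge(b\sigma/2)^{k/2}$, we get

$$\|WR\|_q\ge\int WR\,g_0\ge e_0\,(cbu_0)^{k/2}.\tag{17}$$

Let $O_1,\dots,O_k$ be independent Haar-distributed orthogonal $b\times b$ matrices. Denote the $r$th column of $O_l$ by $o^l_r$, and put

$$x[O,i]:=\big(|x^1|o^1_{i_1},\dots,|x^k|o^k_{i_k},x'\big).$$

For each $i$, polar coordinates show that $\int\Phi(x)\,dx=\int\mathbb E_O\Phi(x[O,i])\,dx$ for all measurable $\Phi\ge0$.

For fixed $x$ and $O$, the values of $Y_ZR$ at the $b^k$ points $x[O,i]$ are $W(x)R(x)Z_i'$, where $Z':=(O_1\otimes\dots\otimes O_k)^{\mathsf T}Z$. The vector $Z'$ is again standard normal. Average over $i$, move the infimum over $F$ inside the integrals, and apply Lemma 3. This gives

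$$\mathbb E\operatorname{dist}(K*f_Z,\mathcal T)^q\ge\int\mathbb E_O\,\mathbb E_Z\inf_{F\in\mathcal T}\frac1{b^k}\sum_i\big|W(x)R(x)Z_i'-F(x[O,i])\big|^qdx\ge c\|WR\|_q^q.$$

Together with (14), (16), and (17), this yields $\varepsilon\ge c_0^k$ for some $c_0=c_0(p,q)\in(0,1)$.

Finally, suppose that $L\le d$. Take $k:=\lfloor c_1L\rfloor$, where $c_1:=\min\{1/4,\,1/(2\log(1/c_0))\}$. For small $\varepsilon_0$, we have $k\ge c_1L/2\ge1$ and $\varepsilon<c_0^k$. So the supposition $b^k\ge200N$ is false. As $b\ge4d/L-1\ge2+d/L$, we conclude that

$$200N>(2+d/L)^{c_1L/2}.$$

Decreasing $\varepsilon_0$ absorbs the factor $200$. ■

To apply Theorem 5 to networks, we use the bound of Karpinski and Macintyre [23] in the form given in [24, Th. 8.14]. Consider a model with $r$ real parameters that is evaluated by at most $t$ arithmetic operations, comparisons, and exponentiations. Its VC-dimension is at most an absolute constant times $r^2t^2$. We can now prove (1).

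*Theorem 6:* Let $1<p<q<\infty$. There are $c,C,\varepsilon_0>0$, depending only on $p$ and $q$, such that for every $d$, every admissible kernel $K$ on $\mathbb R^d$, and every $\varepsilon\le\varepsilon_0$,

$$\Big(2+\frac d{\log(1/\varepsilon)}\Big)^{c\log(1/\varepsilon)}\le n(\varepsilon,K)\le\Big(2+\frac d{\log(1/\varepsilon)}\Big)^{C\log(1/\varepsilon)}.$$

In particular, every sequence of admissible kernels $K_d$ is quasi-polynomially tractable, and none is polynomially tractable.

*Proof:* The upper bound is Theorem 4. The VC-dimension of $\operatorname{span}_nG_d$ is at most $C(nd)^4$. With $L:=\log(1/\varepsilon)$, Theorem 5 gives

$$4\log n(\varepsilon,K)\ge cL\log(2+d/L)-4\log d-C.$$

Since $\log d\le\log L+\log(2+d/L)$, the last two terms are absorbed when $\varepsilon_0$ is small.

For fixed $\varepsilon$, the lower bound grows like $d^{cL}$. As $L$ is arbitrary, polynomial tractability fails. ■

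The next corollary determines which factorized estimates hold under the normalized criterion.

*Corollary 3:* For each $d$, let $K_d$ be admissible on $\mathbb R^d$.

(i) For all $d,n\ge1$, one has $e_n\le Cd\,e^{-c\sqrt{\log n}}\,e_0$.

(ii) Suppose that $e_n\le\xi(d)\kappa(n)e_0$ for all $d,n\ge1$, where $\xi$ is a positive polynomial. Then $\kappa(n)\ge e^{-C'\sqrt{\log n}}$ for all large $n$, with $C'$ depending only on $p$, $q$, and $\xi$.

*Proof:* (i) Put $L:=\log n/(C\log3d)$, with $C$ from Theorem 4. That theorem gives $e_n\le e^{-L}e_0$ if $L\ge1$, so $e_n\le e^{1-L}e_0$ in all cases. Now use $L+\log3d\ge2\sqrt{(\log n)/C}$.

(ii) Take $d:=\lceil e^{\sqrt{\log n}}\rceil$ and $L:=C_1\sqrt{\log n}$. If $C_1=C_1(p,q)$ and $n$ are large, Theorem 6 gives $n(e^{-L},K_d)>n$. Hence $\kappa(n)>e^{-L}/\xi(d)$. ■

Table I collects the estimates.

**TABLE I. Complexity of Reducing the Worst-Case $\mathcal L^q$-Error by the Factor $\varepsilon=e^{-L}\le\varepsilon_0$**

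| target set | model | complexity |
|---|---|---|
| $S_{B_m}$, $p=1$, $m\ge d/q'+1$ | Gaussian RBF | $n\le(C\sqrt d/\varepsilon)^{\max(2,q')}$ |
| $S_{B_m}$, $1<p<q$, $m\ge d\theta$ | Gaussian RBF | $\log n\asymp L\log(2+d/L)$ |
| $S_K$, $1<p<q$, $K$ admissible | Gaussian RBF | $\log n\asymp L\log(2+d/L)$ |
| $S_K$, $1<p<q$, $K$ admissible | any model of VC-dimension $N$ | $\log N\ge cL\log(2+d/L)$ |

## VII. Remarks

The bound from [23], [24] covers networks of any depth with Heaviside, ReLU, logistic, or Gaussian units and unrestricted weights. By Theorems 4 and 5, none of them approximates these target sets with more than a polynomial saving in size over a Gaussian network with one hidden layer.

Theorem 3 may be of separate interest. For the Riesz kernel, all the intervals $I_j$ have the same $\tilde\nu$-measure, and so

$$\big\|(-\Delta)^{-d\theta/2}\big\|_{\mathcal L^p\to\mathcal L^q}\asymp\frac{(2^{-\theta/2}A)^d}{\Gamma(d\theta/2)\sqrt d}.$$

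This gives the best Hardy–Littlewood–Sobolev constant for every pair $p<q$, up to a factor independent of $d$. Lieb [25] found its exact value when $q=p'$, $p=2$, or $q=2$.

Our estimates have two limitations. First, the exponents $p$ and $q$ are held fixed as $d$ grows. By (15), the constant $C$ in Theorem 6 must be at least of order $1/\theta$. We have not determined its exact dependence on $\theta$, so embeddings of fixed order $m$, for which $\theta\le m/d$, are not covered. Second, as in [1], we count units. We do not bound the output weights or the cost of finding the network.

We return, lastly, to the reservation expressed in [1]. The decay of $\xi(d)$ for Sobolev balls is accounted for by the smallness of the balls, but a positive result remains once that smallness is divided out. Any fixed relative accuracy is reached with polynomially many Gaussian units. How the degree of the polynomial depends on the accuracy is decided by the exponent of integrability. For $p=1$ and $m\ge d/q'+1$, the degree stays bounded. For $p>1$, it has order $\log(1/\varepsilon)$ at every admissible smoothness.

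## References

[1] P. C. Kainen, V. Kůrková, and M. Sanguineti, "Dependence of computational models on input dimension: Tractability of approximation and optimization tasks," *IEEE Trans. Inf. Theory*, vol. 58, pp. 1203–1214, 2012.

[2] F. Girosi and G. Anzellotti, "Rates of convergence for radial basis functions and neural networks," in *Artificial Neural Networks for Speech and Vision*. London, U.K.: Chapman & Hall, 1993, pp. 97–113.

[3] P. C. Kainen, V. Kůrková, and M. Sanguineti, "Complexity of Gaussian radial basis networks approximating smooth functions," *J. Complexity*, vol. 25, pp. 63–74, 2009.

[4] H. N. Mhaskar, "On the tractability of multivariate integration and approximation by neural networks," *J. Complexity*, vol. 20, pp. 561–590, 2004.

[5] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems*, vol. I. Zürich, Switzerland: EMS, 2008.

[6] G. E. Fasshauer, F. J. Hickernell, and H. Woźniakowski, "Rate of convergence and tractability of the radial function approximation problem," arXiv:1012.2605, 2010.

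[7] G. Kyriazis and P. Petrushev, "New bases for Triebel–Lizorkin and Besov spaces," *Trans. Amer. Math. Soc.*, vol. 354, pp. 749–776, 2002.

[8] T. Hangelbroek and A. Ron, "Nonlinear approximation using Gaussian kernels," *J. Funct. Anal.*, vol. 259, pp. 203–219, 2010.

[9] M. Gnewuch and H. Woźniakowski, "Quasi-polynomial tractability," *J. Complexity*, vol. 27, pp. 312–330, 2011.

[10] P. Gérard, "Description du défaut de compacité de l'injection de Sobolev," *ESAIM Control Optim. Calc. Var.*, vol. 3, pp. 213–233, 1998.

[11] H. Bahouri, A. Cohen, and G. Koch, "A general wavelet-based profile decomposition in the critical embedding of function spaces," *Confluentes Math.*, vol. 3, pp. 387–411, 2011.

[12] J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank, and M. Loss, "Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence," arXiv:2209.08651.

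[13] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, pp. 2253–2269, 2020.

[14] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. Math.*, vol. 39, pp. 811–841, 1938.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," in *Sém. Anal. Fonctionnelle 1980–81*. Palaiseau, France: École Polytechnique.

[16] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[17] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, pp. 1061–1083, 1975.

[18] F. B. Weissler, "Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup," *J. Funct. Anal.*, vol. 32, pp. 102–121, 1979.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, pp. 885–899, 2013.

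[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.

[21] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, vol. 178, pp. 235–287, 2020.

[22] V. Maiorov and J. Ratsaby, "On the degree of approximation by manifolds of finite pseudo-dimension," *Constr. Approx.*, vol. 15, pp. 291–300, 1999.

[23] M. Karpinski and A. Macintyre, "Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks," *J. Comput. Syst. Sci.*, vol. 54, pp. 169–176, 1997.

[24] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge, U.K.: Cambridge Univ. Press, 1999.

[25] E. H. Lieb, "Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities," *Ann. Math.*, vol. 118, pp. 349–374, 1983.
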